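\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\hP}{\hat{\mathbf P}}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the R\'enyi Divergence Rate Formula\\ for General Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuh, Fuh, Liu and Wang express the R\'enyi divergence rate of two general hidden Markov models through the largest eigenvalue of a tilted Markov operator. Their argument rests on the spectral theory of Ney and Nummelin and on a theorem of Chan and Lai. We replace these tools by two short inductions. The formula needs a condition at time zero, which is automatic when the first observation is given but is missing from the original statement. We show by examples that the statement fails without such a condition, both for $\alpha<1$ and for $\alpha>1$, and we determine exactly the initial distributions for which it holds. The Kullback--Leibler limit as $\alpha\to1$ follows from Jensen's inequality.
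\end{abstract}

\section{Introduction}

In a general hidden Markov model (HMM), each observation $Y_n$ is drawn from a law that depends on $Y_{n-1}$ and on the current state $X_n$ of an unobserved finite Markov chain. Classical HMMs and Markov switching autoregressions are special cases. The main result of \citet[Theorem III.1]{FFLW}, hereafter FFLW, states that under their conditions C1--C4 the R\'enyi divergence rate of two such models is
\begin{equation}\label{formula}
D_\alpha(p\|q)=\frac1{\alpha-1}\log\lambda(\alpha),
\end{equation}
where $\lambda(\alpha)$ is the largest eigenvalue of a Markov operator tilted by the likelihood ratio.

For finite Markov chains, \eqref{formula} follows by placing the constant vector between two multiples of the Perron eigenvector, cf.\ \citet{RAC}. FFLW use the same comparison. For this they need an eigenfunction bounded away from $0$ and $\infty$, and they appeal to a Harris recurrence result, to Theorem 4.1 of \citet{NN}, and to Theorem 4 of \citet{CL}.

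The regenerative approach to nonnegative kernels is developed in \citet{AN} and \citet{Nu}. Elementary accounts are given by \citet{Sa} and \citet{GD}, who obtain sharp asymptotics from the renewal theorem or from the convergence theorem for Markov chains. \citet{CV} obtain geometric convergence from a drift condition and a Harnack inequality. An exponential rate needs much less than these results, because subexponential factors do not affect it.

This paper has three aims. First, we prove \eqref{formula} directly. After normalization by $\lambda(\alpha)$, one induction shows that the powers of the operator grow at most linearly, and another shows that they do not decay exponentially. We use no spectral or limit theorem, no invariant measure, and no uniform bound on the eigenfunction. Conditions C1--C3 are not needed.

Second, we settle the role of the initial distribution. When $Y_0$ is given, we prove the theorem of FFLW with no added hypothesis. When $Y_0$ is random, the theorem as printed is false, even for stationary models. We prove it under a moment condition at time zero, of the kind used by \citet{CV}. We also give a necessary and sufficient condition, so that every case in which the printed statement is true is covered. Third, we deduce the Kullback--Leibler limit.

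Section~\ref{s2} contains the model, the conditions, and the two inductions. Section~\ref{s3} treats the R\'enyi and Kullback--Leibler divergences. Section~\ref{s4} gives examples, which are not used in the proofs, and Section~\ref{s5} concludes. All references to FFLW are to the arXiv version.

\section{Hidden Markov Models}\label{s2}

\subsection{Markov chain representation}

Under $P$, let $\{X_n\}$ be a Markov chain on $\mathcal X=\{1,\dots,d\}$ with transition probabilities $p_{ij}$ and positive initial distribution $\nu_p$. Given this chain and the earlier observations, $Y_0$ has density $f(\cdot|X_0)$ and $Y_n$ has density $f(\cdot|X_n,Y_{n-1})$, with respect to a $\sigma$-finite measure $\mathcal L$ on the observation space $\mathcal Y$. The density of $(Y_0,\dots,Y_n)$ is the $L_1$-norm
\[
p_n=\|M^p_n\cdots M^p_0\nu_p\|,\qquad M^p_0=\operatorname{diag}\big(f(Y_0|j)\big),\quad (M_k^p)_{ji}=p_{ij}f(Y_k|j,Y_{k-1}).
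\]
Let $U^p_n=M^p_n\cdots M^p_0\nu_p/p_n$ be the filter, a point of the probability simplex $\Sigma$. A second model $Q$, with parameters $q_{ij},\nu_q,g$, defines $q_n,M^q_n,U^q_n$ in the same way. As in FFLW, the normalizing constants are taken to be nonzero almost surely, so that the filters are defined. No other positivity is assumed.

We use the representation of FFLW, keeping both filters in the state. Under $P$,
\[
W_n=(X_n,Y_n,U_n^p,U_n^q)
\]
is a Markov chain on $\cS=\mathcal X\times\mathcal Y\times\Sigma^2$. The log-likelihood ratio $S_n=\log(p_n/q_n)$ has increments $\log(\|M_n^pU_{n-1}^p\|/\|M_n^qU_{n-1}^q\|)$, which are functions of $(W_{n-1},W_n)$. We write $\E_p$ for expectation in the model $P$. We write $\E_w$ or $\E_\nu$ when the chain starts from a point $w$ or a law $\nu$, with $S_0=0$.

Fix $\alpha\in(0,1)\cup(1,\infty)$, put $\vartheta=\alpha-1$, and define
\[
\hP_\alpha h(w)=\E_w[e^{\vartheta S_1}h(W_1)],\qquad \mu(h)=\E_p[e^{\vartheta S_0}h(W_0)].
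\]
By the Markov property, the R\'enyi divergence between the two laws of $(Y_0,\dots,Y_n)$ is
\begin{equation}\label{Dn}
D^n_\alpha=\frac1\vartheta\log\E_pe^{\vartheta S_n}=\frac1\vartheta\log\mu(\hP_\alpha^n\one).
\end{equation}
It is nondecreasing in $n$. Indeed, by H\"older's inequality, $\int p_{n+1}^\alpha q_{n+1}^{1-\alpha}\mathcal L(dy_{n+1})$ is at most $p_n^\alpha q_n^{1-\alpha}$ if $\alpha<1$, and at least this quantity if $\alpha>1$.

\subsection{Conditions}

Condition C4 of FFLW concerns a split chain with i.i.d.\ cycles, so it presupposes the following regeneration structure. Time is cut into blocks of a fixed length $m\ge1$. Each block is marked or not, by a coin whose bias depends only on the path of $W$ over that block, endpoints included. Given that a block is marked, its final state has a fixed law $\varphi$, independently of its initial state and of the increment of $S$ over the block.\footnote{One may also let part of this increment be drawn together with the final state. Then \eqref{split} holds with $\varphi$ replaced by its normalized exponential tilt, and the proof of Theorem~\ref{main} is unchanged.} The end $\tau$ of the first marked block is almost surely finite from every starting point. The first return to a recurrent state $\Delta$ is the case $m=1$, $\varphi=\delta_\Delta$.

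Let $u(\vartheta,\zeta)=\E_\varphi e^{\vartheta S_\tau-\zeta\tau}$. As in FFLW, $\Lambda(\vartheta)$ is the root of $u(\vartheta,\Lambda)=1$, and $\lambda=\lambda(\alpha)=e^{\Lambda(\vartheta)}$. We do not assume that $\lambda$ is an eigenvalue. Put
\[
K=\lambda^{-1}\hP_\alpha,\qquad L_n=\lambda^{-n}e^{\vartheta S_n},\qquad
l_\nu(C)=\E_\nu\sum_{n=0}^{\tau-1}L_n\one_C(W_n),\qquad l_w=l_{\delta_w}.
\]

\medskip\noindent
\textbf{Condition C4.} The set $\Gamma=\{u<\infty\}\subset\mathbf R^2$ is open and contains a point $(\vartheta,\zeta)$. There are a measurable set $C\subset\cS$, a measurable function $V:\cS\to[1,\infty)$, and constants $\beta\in(0,1)$, $b<\infty$ such that $l_\nu(C)<\infty$ for every initial distribution $\nu$, $\varphi(V)<\infty$, and
\[
KV\le(1-\beta)V\ \text{ off }C,\qquad KV\le b\ \text{ on }C.
\]

The exponent printed as $\vartheta W_1$ in the drift inequalities of FFLW is read here as $\vartheta S_1$. The root $\Lambda(\vartheta)$ exists because, $\Gamma$ being open, $u(\vartheta,\cdot)$ decreases continuously from $\infty$ to $0$. Apart from this root, the proof of the main theorem uses only
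\begin{equation}\label{used}
KV\le V+b\one_C,\qquad c:=b\sup_wl_w(C)<\infty .
\end{equation}
The supremum is finite, since points with $l_{w_k}(C)\ge2^k$ would give $l_\nu(C)=\infty$ for $\nu=\sum_{k\ge1}2^{-k}\delta_{w_k}$.

\subsection{Growth of a nonnegative kernel}

The next proposition contains the whole argument. The series for $r$ and the renewal decomposition are classical, cf.\ \citet{Nu}. The bound $r\le G$ below is the usual comparison argument for drift conditions, cf.\ \citet[Chapter 14]{MT}. What we add is that the same function $G$ controls all powers of the kernel, up to a linear factor.

\begin{proposition}\label{kernel}
Let $Ah=Nh+\varphi(h)s$, where $N$ is a nonnegative kernel, $s\ge0$ is a function, and $\varphi$ is a probability measure. Put $r=\sum_{n\ge0}N^ns$ and suppose that $\varphi(r)=1$. Then $Ar=r$, and the following hold.
\begin{enumerate}
\item[(i)] If $V\ge1$, $\eta\ge0$, $AV\le V+\eta$ and $\sum_{n\ge0}N^n\eta\le c$, then
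\[
r\le(1+c)V,\qquad A^nV\le(1+cn)(1+c)V .
\]
\item[(ii)] If $\mu$ is a measure with $\mu(r)>0$, then $\liminf_n\mu(A^n\one)^{1/n}\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
First, $Ar=Nr+s=r$.

(i) Let $\ell=\sum_{n\ge0}N^n\eta=\eta+N\ell$ and $G=V+\ell$. Since $\varphi(V)\ge1$,
\[
s+NG\le AV+N\ell\le G .
\]
Iterating $s+NG\le G$ gives $r\le G$. Also $AG=AV+N\ell+\varphi(\ell)s\le G+cr$. As $Ar=r$, induction yields
\[
A^nG\le G+cnr\le(1+cn)G.
\]
Now use $V\le G\le(1+c)V$.

(ii) Let $z_n=\varphi(A^n\one)$. It is positive, because $\varphi(A^nr)=1$. Expanding $A^n$ according to the first factor that is not $N$ gives
\begin{equation}\label{renewal}
A^n\one\ge\sum_{k=1}^nz_{n-k}N^{k-1}s .
\end{equation}
Hence $z_n\ge\sum_{k=1}^na_kz_{n-k}$, where the numbers $a_k=\varphi(N^{k-1}s)$ sum to $1$. Fix $t\in(0,1)$. Choose $J$ with $\sum_{k\le J}a_kt^{-k}\ge1$, and then $\varepsilon>0$ with $z_n\ge\varepsilon t^n$ for $n<J$. By induction, $z_n\ge\varepsilon t^n$ for all $n$. Some $k$ has $\mu(N^{k-1}s)>0$, and \eqref{renewal} gives $\mu(A^n\one)\ge\varepsilon t^{n-k}\mu(N^{k-1}s)$ for $n\ge k$. Take $n$th roots and let $t\uparrow1$.
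\end{proof}

\section{R\'enyi Divergence}\label{s3}

\subsection{R\'enyi divergence}

Let $B_V$ be the space of measurable functions bounded in modulus by a multiple of $V$. It contains all bounded functions. Some such space must be specified, since on an infinite state space positive eigenfunctions may exist for arbitrarily large eigenvalues, cf.\ \citet[Section 2]{GD}.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)\cup(1,\infty)$ and assume C4. Then $\lambda(\alpha)$ is an eigenvalue of $\hP_\alpha$ on $B_V$ with a strictly positive eigenfunction, and no eigenvalue on $B_V$ has larger modulus. If $Y_0$ is given, or more generally if
\begin{equation}\label{init}
\mu(V)=\E_p\big[(p_0/q_0)^{\alpha-1}V(W_0)\big]<\infty,
\end{equation}
then
\begin{equation}\label{rate}
D_\alpha(p\|q):=\lim_{n\to\infty}\frac1nD^n_\alpha=\frac1{\alpha-1}\log\lambda(\alpha).
\end{equation}
\end{theorem}

When $Y_0$ is given, $W_0$ takes at most $d$ values, so \eqref{init} holds for all positive $\nu_p$ and $\nu_q$.

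\begin{proof}
Put $Nh(w)=\E_w[L_mh(W_m);\tau>m]$ and $s(w)=\E_w[L_m;\tau=m]$. Then
\begin{equation}\label{split}
K^mh=Nh+\varphi(h)s,\qquad r(w)=\E_wL_\tau>0,\qquad\varphi(r)=u(\vartheta,\Lambda(\vartheta))=1 .
\end{equation}
By \eqref{used}, $K^mV\le V+\eta$ with $\eta=b\sum_{j=0}^{m-1}K^j\one_C$. Since $\tau$ is a multiple of $m$, we have $\sum_nN^n\eta(w)=b\,l_w(C)\le c$. So Proposition~\ref{kernel} applies to $A=K^m$.

Under \eqref{init}, its two parts give $\mu(K^{mn}\one)^{1/n}\to1$. By \eqref{Dn}, this is \eqref{rate} along the multiples of $m$. The full limit follows because $D^n_\alpha$ is monotone in $n$.

The positive function $r+Kr+\dots+K^{m-1}r$ is fixed by $K$. It lies in $B_V$, because $r$ does and $KV\le(1+b)V$. Finally, if $\hP_\alpha h=\kappa h$ with $|h|\le V$ and $h\not\equiv0$, then $|\kappa/\lambda|^{mn}|h|\le(1+cn)(1+c)V$ for all $n$. Hence $|\kappa|\le\lambda$.
\end{proof}

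\begin{remark}
The comparison argument of FFLW requires $\mu(\cS)<\infty$ and an eigenfunction $h$ with $0<\inf h\le\sup h<\infty$. Whenever these hold, \eqref{used} and \eqref{init} hold with $V=h/\inf h$ and $C=\emptyset$, so the proof above applies. Neither requirement follows from C1--C4; see Examples~\ref{ex1} and~\ref{ex2}.
\end{remark}

For an arbitrary initial distribution, only the path before the first visit to $C$ can spoil the formula.

\begin{proposition}\label{exact}
Assume C4, and let $e_n=\lambda^{-n}\E_p[e^{\vartheta S_n};W_0,\dots,W_{n-1}\notin C]$ for $n\ge0$. Then \eqref{rate} holds if and only if every $e_n$ is finite and $\limsup_ne_n^{1/n}\le1$.
\end{proposition}

\begin{proof}
The preceding proof gives a constant $c'$ with $K^{j-1}V\le c'jV$ for all $j\ge1$. Hence $K^j\one\le c'jKV\le bc'j$ on $C$. Splitting at the first visit to $C$,
\[
e_n\le\mu(K^n\one)\le e_n+bc'n\sum_{k<n}e_k .
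\]
The left inequality proves necessity, since \eqref{rate} and monotonicity make every $D^n_\alpha$ finite. The right inequality proves sufficiency, since Proposition~\ref{kernel}(ii) does not need \eqref{init}.
\end{proof}

\subsection{Kullback--Leibler divergence}

The following corresponds to Theorem III.3 of FFLW.

\begin{theorem}
Suppose that C4 and \eqref{init} hold, with the same $\tau$, for all $\alpha\ne1$ near $1$. Then
\[
\lim_{\alpha\to1}\lim_{n\to\infty}\frac{D_\alpha^n}{n}
=\lim_{n\to\infty}\lim_{\alpha\to1}\frac{D_\alpha^n}{n}
=\lim_{n\to\infty}\frac1n\E_p\log\frac{p_n}{q_n}
=\frac{\E_\varphi S_\tau}{\E_\varphi\tau}.
\]
\end{theorem}

\begin{proof}
The Laplace transform $u$ is smooth on the open set $\Gamma$, and $u(0,0)=1$. By the implicit function theorem, $\Lambda(\vartheta)/\vartheta\to\E_\varphi S_\tau/\E_\varphi\tau$ as $\vartheta\to0$. With Theorem~\ref{main}, this evaluates the first limit. Since $\E_pe^{\vartheta S_n}$ is finite near $\vartheta=0$, we have $D^n_\alpha\to\E_pS_n$ as $\alpha\to1$. Jensen's inequality gives $D^n_\alpha\le\E_pS_n\le D^n_{\alpha'}$ for $\alpha<1<\alpha'$. Divide by $n$, let $n\to\infty$, and then let $\alpha,\alpha'\to1$.
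\end{proof}

\section{Examples}\label{s4}

\subsection{The condition at time zero cannot be dropped}

In both examples $d=1$, so that $W_n=Y_n$, and $\mathcal Y=\{0,1,2,\dots\}$. The two chains have strictly positive transition probabilities $p(y,k)$ and $q(y,k)$. They start from their stationary laws $\pi_p$ and $\pi_q$, and $\tau$ is the first return time to $0$.

For $d=1$ and constant weight functions, C1--C3 of FFLW ask for an irreducible, aperiodic, uniformly ergodic chain with a positive transition density $f$. They also ask that $\bar f(y)=\sup_{y'}f(y|y')$ satisfy $\sup_y\E_y\log\bar f(Y_1)<0$ and $\sup_y\E_y\bar f(Y_1)<\infty$. Our chains are uniformly ergodic because $p(y,0),q(y,0)\ge0.09$. Taking $\mathcal L$ to be twice the counting measure gives $\bar f\le1/2$. So only C4 remains to be checked.

\begin{example}[$\alpha=2$]\label{ex1}
Let $\psi_y$ be the law with $\psi_y(0)=1/2$, $\psi_y(y+1)=0$, and $\psi_y(k)$ proportional to $8^{-k}$ for the other $k$. Then $\psi_y(k)\le32\cdot8^{-k}$. Put
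\[
p(y,\cdot)=\tfrac12\delta_{y+1}+\tfrac12\psi_y,\qquad q(y,\cdot)=\tfrac14\delta_{y+1}+\tfrac34\psi_y .
\]
From every state, the tilted mass of a step to $0$ is $\frac14(\frac23)^\vartheta$, and that of the other steps is $a(\vartheta)=\frac122^\vartheta+\frac14(\frac23)^\vartheta$. Hence $\Gamma=\{e^\zeta>a(\vartheta)\}$ is open, and $u(\vartheta,\zeta)=\frac14(\frac23)^\vartheta/(e^\zeta-a(\vartheta))$ on $\Gamma$. At $\vartheta=1$ we get $\lambda=4/3$, $K\one=\one$ and $l_w(\cS)=8$. So C4 holds with $C=\cS$ and $V=\one$.

Stationarity gives $\pi_p(k)\ge2^{-k}\pi_p(0)$. It also gives $\pi_q(k)\le\frac14\pi_q(k-1)+24\cdot8^{-k}$ for $k\ge1$, whence $\pi_q(k)\le25\cdot4^{-k}$. Thus $\sum_k\pi_p(k)^2/\pi_q(k)=\infty$. So $D^n_2=\infty$ for every $n$, and \eqref{rate} fails.
\end{example}

\begin{example}[$\alpha=1/2$]\label{ex2}
Let $\psi(k)=0.9\cdot0.1^k$. For $y\ge1$ put $p(y,\cdot)=q(y,\cdot)=0.9\,\delta_{y-1}+0.1\,\psi$, and let
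\[
\big(p(0,k),q(0,k)\big)=
\begin{cases}(c_p\,0.9^k,\ c_q\,0.1^k),&k\text{ even},\\ (c_p\,0.1^k,\ c_q\,0.9^k),&k\text{ odd}.\end{cases}
\]
The normalizing constants satisfy $c_p,c_q<0.2$.

Let $T=\inf\{n\ge0:Y_n=0\}$ and $F_k(t)=\E_kt^T$. Since $\psi$ is memoryless, $T$ has law $\psi$ when $Y_0$ does. So $\E_\psi t^T$ is finite exactly when $t<10$. Conditioning on the first draw from $\psi$, and on the first step from $0$, gives
\[
F_k(t)=(0.9t)^k+0.1t\,\E_\psi t^T\sum_{j<k}(0.9t)^j,\qquad
u(\vartheta,-\log t)=t\sum_kp(0,k)^{1+\vartheta}q(0,k)^{-\vartheta}F_k(t).
\]
The last sum is finite exactly when $t<10$ and $\max(1,0.9t)\max(0.9\cdot9^\vartheta,0.1\cdot9^{-\vartheta})<1$. Hence $\Gamma$ is open and meets the line $\vartheta=-1/2$.

For $H(y)=2^y$ we have $\hP_{1/2}H(0)\le0.2\sum_k0.6^k=0.5$, and $\hP_{1/2}H(y)=0.45\cdot2^y+0.1125$ for $y\ge1$. Thus $\hP_{1/2}H\le0.51H$, and Proposition~\ref{kernel}(ii), applied to $\delta_0$, gives $\lambda\le0.51$. By openness there is $t>1/\lambda$ with $u(-1/2,-\log t)<\infty$. The function $V(y)=F_y(t)\ge1$ satisfies $KV=V/(\lambda t)$ off $0$ and $KV(0)<\infty$. Since $l_w(\{0\})\le1$, C4 holds with $C=\{0\}$.

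On the other hand, $\pi_p(k)\ge\pi_p(0)p(0,k)$ and $\pi_p(k)\ge0.9\,\pi_p(k+1)$, and likewise for $q$. So $\pi_p(k),\pi_q(k)\ge\varepsilon\,0.9^k$ for some $\varepsilon>0$. The single path $n,n-1,\dots,0$ now gives
\[
\mu(\hP_{1/2}^n\one)\ge\sqrt{\pi_p(n)\pi_q(n)}\;0.9^n\ge\varepsilon\,0.81^n .
\]
As $0.81>\lambda$, \eqref{rate} fails. Here the eigenfunction $r(y)=F_y(1/\lambda)\ge(0.9/\lambda)^y$ is unbounded.
\end{example}

\subsection{Classical hidden Markov models}

We have counted regeneration as part of C4, which cannot be stated without it. It does not follow from C1--C3, contrary to Proposition II.5 of FFLW. Take $d\ge2$, a finite alphabet, and positive invertible matrices $M^p_k,M^q_k$ for $k\ge1$. Then C1--C3 hold with the same choice of $\mathcal L$, and each point of the uncountable space $\cS$ has finitely many successors and predecessors. A regeneration law would be carried by a countable set, which only countably many points can reach.

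For positive classical HMMs the formula nevertheless holds, by the standard factorization argument, cf.\ \citet{HMO}. We include it for completeness.

\begin{proposition}
Suppose that $f$ and $g$ do not depend on the previous observation, and that $p_{ij},q_{ij}\ge\delta>0$. If $\alpha>1$, suppose also that $D^1_\alpha<\infty$. Then \eqref{rate} holds, with $\lambda(\alpha)$ the largest eigenvalue of $\hP_\alpha$ on bounded functions.
\end{proposition}

\begin{proof}
For $v\in\Sigma$ let $p_v=\|M_n^p\cdots M_1^pv\|$, and define $q_v$ likewise. The density $p_v$ is a nonnegative linear form in the numbers $\sum_iv_ip_{ij}\in[\delta,1]$. So changing $v$ changes $p_v$ by a factor of at most $1/\delta$, and the same holds for $q_v$. Now
\[
\hP_\alpha^n\one(x,y,v,v')=\int p_{\delta_x}\,(p_v/q_{v'})^\vartheta\,d\mathcal L^n .
\]
Hence $\sup\hP_\alpha^n\one\le\gamma\inf\hP_\alpha^n\one$, where $\gamma=\delta^{-1-2|\vartheta|}$. The suprema are finite and submultiplicative, and the infima are positive and supermultiplicative. By Fekete's lemma, some $\lambda>0$ has $\lambda^n$ between them for every $n$. With $K=\hP_\alpha/\lambda$ this gives $\gamma^{-1}\le K^n\one\le\gamma$. Since $\mu$ is finite, \eqref{rate} follows, and no eigenvalue exceeds $\lambda$ in modulus.

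By Fatou's lemma, $h=\liminf_nK^n\one$ satisfies $Kh\le h$. So $K^nh$ decreases to a function with values in $[\gamma^{-2},\gamma]$, which is fixed by $K$ by dominated convergence.
\end{proof}

\section{Conclusion}\label{s5}

Under C4, the eigenvalue formula for the R\'enyi divergence rate comes down to the two inequalities $AG\le G+cr$ and $z_n\ge\sum_ka_kz_{n-k}$. The initial distribution matters only through the path before the first visit to $C$. The filter chain need not regenerate, so it would be useful to have an equally short argument, with conditions on the model parameters alone, for switching autoregressions with unbounded observations.

\begin{thebibliography}{99}

\bibitem[Athreya and Ney(1982)]{AN}
Athreya, K.~B. and P.~Ney (1982). A renewal approach to the Perron--Frobenius theory of non-negative kernels on general state spaces. \emph{Math. Z.} 179, 507--530.

\bibitem[Champagnat and Villemonais(2019)]{CV}
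Champagnat, N. and D.~Villemonais (2019). Practical criteria for $R$-positive recurrence of unbounded semigroups. arXiv:1904.08619.

\bibitem[Chan and Lai(2003)]{CL}
Chan, H.~P. and T.~L. Lai (2003). Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. \emph{Ann. Appl. Probab.} 13, 395--429.

\bibitem[Fuh et~al.(2021)]{FFLW}
Fuh, C.-D., S.-C. Fuh, Y.-C. Liu, and C.-J. Wang (2021). R\'enyi divergence in general hidden Markov models. arXiv:2106.01645. A later version appeared as R\'enyi divergence in hidden Markov models, \emph{Machine Learning} (2025), doi:10.1007/s10994-025-06872-4.

\bibitem[Glynn and Desai(2018)]{GD}
Glynn, P.~W. and P.~Y. Desai (2018). A probabilistic proof of the Perron--Frobenius theorem. arXiv:1808.04964.

\bibitem[Hiai et~al.(2007)]{HMO}
Hiai, F., M.~Mosonyi, and T.~Ogawa (2007). Error exponents in hypothesis testing for correlated states on a spin chain. arXiv:0707.2020.

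\bibitem[Meyn and Tweedie(2009)]{MT}
Meyn, S. and R.~L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

\bibitem[Ney and Nummelin(1987)]{NN}
Ney, P. and E.~Nummelin (1987). Markov additive processes I. Eigenvalue properties and limit theorems. \emph{Ann. Probab.} 15, 561--592.

\bibitem[Nummelin(1984)]{Nu}
Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-negative Operators}. Cambridge University Press.

\bibitem[Rached et~al.(2001)]{RAC}
Rached, Z., F.~Alajaji, and L.~L. Campbell (2001). R\'enyi's divergence and entropy rates for finite alphabet Markov sources. \emph{IEEE Trans. Inform. Theory} 47, 1553--1561.

\bibitem[Sagitov(2017)]{Sa}
Sagitov, S. (2017). Perron--Frobenius theory for kernels and Crump--Mode--Jagers processes with macro-individuals. arXiv:1708.02636.

\end{thebibliography}

\end{document}
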